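# The Price of Incremental Schema Extension: Differentially Private Microdata, Marginal Workloads, and Join Sizes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In incremental schema extension, differentially private microdata are published on some attributes, and the remaining attributes are later appended to the same records. The first table is computed without the later attributes and cannot be revised. We ask how much accuracy this costs when the final microdata must reproduce a given workload of marginal tables.

We answer this question, up to polylogarithmic factors, for one extension with a fixed number of attributes and tables, when the number $n$ of records is the only public knowledge. The optimal worst-case error is $\sqrt{B}/\epsilon$. Here $B$ is the largest ratio of output size to input size among certain relational joins determined by the workload, with the output size capped at $\epsilon n$. For $1/n\le\epsilon\le1$, the result holds under $(\epsilon,\delta)$-differential privacy with inverse-polynomial $\delta\le 1/(6n)$. It holds under pure differential privacy when $\epsilon n$ is also at least the number of cells in the first table. The matching algorithm is not efficient in general.

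If the first schema lies on no $\beta$-cycle of the workload, logarithmic error is achievable, as in a single release. Otherwise, if its attributes have $q$ values each and $n$ is large, the error is $\Omega(\sqrt q/\epsilon)$. This already happens with three attributes.

## 1. INTRODUCTION

Differential privacy [14] (DP) is often required to produce *microdata*, a list of records from which every published table is tabulated. For a workload of marginal tables, this requirement costs little. One adds noise to every cell and returns the microdata that best fit the noisy answers [9]. For a fixed number of tables, the largest error is logarithmic in the number of cells.

The Census TopDown paper of Abowd et al. [1] adds a second requirement, *incremental schema extension*. It studies when a published table has an extension that satisfies public constraints. We ask when it has an *accurate* extension. This question is nontrivial even when there are no public constraints.

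### 1.1 Publishing Before the Data Are Complete

Let $S^0\subset S$ be two schemas. We call the attributes in $S^0$ *early* and the others *late*. A publisher releases microdata on the early attributes, using only those attributes. Afterwards it appends the late attributes to each released record.

The workload is known from the start. It is tempting to think that the first table only needs to be accurate on the early part of each workload table, or at most on all of its own marginals. This is false.

### 1.2 Implied Constraints for Accuracy

**EXAMPLE 1.** *There are two early attributes $R_1,R_2$, with $q$ values each. The late attribute $L$ says which of two regions a person lives in. The workload consists of the tables $R_1\times L$ and $R_2\times L$, and every cell should have error at most $\alpha$.*

*Suppose Region 1 turns out to consist of exactly the people with $R_1\in I_1$ and $R_2\in I_2$, and that there are $h$ of them. Accurate microdata have at least $h-q\alpha$ Region 1 records with $R_1\in I_1$. They have at most $q\alpha$ Region 1 records with $R_2\notin I_2$. Hence the first table must already have placed at least $h-2q\alpha$ records in $I_1\times I_2$.*

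*The publisher did not know $I_1$ and $I_2$, so this requirement applies to every rectangle. However, privacy and nonnegativity force a bias of order $1/\epsilon$ in small cells. We will show that these biases can add up to order $q^{3/2}/\epsilon$ on some rectangle. Thus $\alpha=\Omega(\sqrt q/\epsilon)$, although a single release achieves $O(\log q/\epsilon)$.*

The rectangle is the join of two relations of size at most $q$, and it can contain $q^2$ cells. The error is governed by the square root of the ratio of these two sizes. The same rule turns out to hold for every marginal workload.

### 1.3 Contributions of the Paper

We define the *blow-up* $B(N)$ of a workload, a ratio of join sizes with the output capped at $N$. For one extension and a fixed number of attributes and tables, we prove the following.

- **A lower bound.** For $1/n\le\epsilon\le1$ and $\delta\le1/(6n)$, every mechanism has an input on which it undercounts some cell by $\Omega(\sqrt{B(\epsilon n)}/\epsilon)$ in expectation. Only the first stage needs to be private.
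- **A matching algorithm.** The bound is attained up to polylogarithmic factors under approximate DP. It is attained under pure DP when $\epsilon n$ is at least the number of cells in the first table.
- **A dichotomy.** The uncapped blow-up equals 1 exactly when $S^0$ lies on no $\beta$-cycle of the workload. In that case, every first table has an extension that adds no error to it.
- **Closed forms.** For large populations, the blow-up is a ratio of table sizes. For large domains, it is of order $(\epsilon n)^{1-1/\rho}$, where $\rho$ is a fractional edge cover number.

Section 2 defines the problem and Section 3 discusses earlier work. Sections 4 and 5 give the lower bound and the algorithm. Section 6 collects tools, and Section 7 derives the implied constraints behind the algorithm. Section 8 evaluates the bound on specific workloads, and Section 9 concludes.

## 2. PROBLEM STATEMENT

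### 2.1 Notation

The schema $S$ has $d$ attributes. Each attribute $a$ has a finite domain $\Omega_a$ with at least two values. For $U\subseteq S$, let $\Omega_U=\prod_{a\in U}\Omega_a$, where $\Omega_\emptyset$ is a single point. Let $D=|\Omega_S|$.

A *table* is a nonnegative integer histogram with total $n$. The confidential table on $\Omega_S$ is $H$, its marginal on $U$ is $H_U$, and $H^0=H_{S^0}$. A histogram *extends* $G$ if its marginal on $S^0$ is $G$. We write $\langle G,f\rangle=\sum_xG[x]f(x)$.

A *workload* is a list $S_1,\dots,S_k$ of subsets of $S$. The *trace* of workload table $i$ is $U_i=S_i\cap S^0$. We assume that at least one trace is nonempty.

Two workload tables are *linked* if they share a late attribute. A nonempty set $K\subseteq[k]$ is *connected* if the links among its members form a connected graph. We write $V_K=\bigcup_{i\in K}U_i$.

The *join* of relations $I_i\subseteq\Omega_{U_i}$, for $i\in K$, is
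$$\{x\in\Omega_{V_K}: x_{U_i}\in I_i\text{ for all }i\in K\}.$$
For an integer $m\ge1$, let $J_K(m)$ be the largest size of such a join when every $|I_i|\le m$.

**Definition 1** (Blow-up). *For $1\le N\le\infty$,*
$$B(N)=\max_{K\text{ connected}}\ \max_{m\ge1}\ \frac{\min\{J_K(m),N\}}{m}.$$

Always $B(N)\ge1$. Also, $B(N)=B(\infty)$ when $N\ge|\Omega_{S^0}|$.

### 2.2 Privacy

**Definition 2** (Differential privacy [14, 15]). *A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(H)\in E]\le e^\epsilon\Pr[M(H')\in E]+\delta$ for all events $E$ and all tables $H,H'$ that differ in the value of one record. The case $\delta=0$ is called pure DP, or $\epsilon$-DP.*

We use post-processing, composition, group privacy and the Laplace mechanism in their standard forms [15]. A marginal has $L_1$ sensitivity 2.

### 2.3 Problem Statement

**Definition 3** (Two-stage mechanism). *The first stage receives only $H^0$ and outputs a table $\widetilde H^0$. The second stage receives $H$ and the state of the first stage, and outputs a table $\widetilde H$ that extends $\widetilde H^0$. The error of the mechanism is*
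$$\max_H\ \mathbb E\ \max_{i\le k}\ \|\widetilde H_{S_i}-H_{S_i}\|_\infty .$$

Both stages know $n$, the domains and the workload. There is no other public knowledge.

**Problem 1** (Price of extension). *Given $S^0$ and a workload, find the smallest error of a two-stage mechanism whose stages are differentially private.*

## 3. RELATED WORK

Abowd et al. [1] formulated incremental schema extension and showed that deciding whether an extension can satisfy public constraints is NP-complete. The production system is described in [2]. Barak et al. [9] gave accurate, consistent marginals in a single release.

Nonnegativity is known to cause bias [21]. It can also increase the error of point and sum queries [3, 8], although logarithmic error remains achievable for all of them at once. The privacy step in our lower bound is an elementary form of this phenomenon. Our contribution is to determine how much an extension amplifies it.

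The closest algorithms are for longitudinal data, where columns arrive over time. Bun et al. [13] preserve sliding-window and cumulative statistics. Babashah et al. [7] preserve windows while keeping exactly $n$ records, with error polylogarithmic in the number of categories. Both papers handle many extensions for particular workloads, while we handle one extension for every marginal workload. Contiguous windows have blow-up 1 at every time step. Example 1 shows that polylogarithmic dependence on the number of categories can fail once a table skips a time step.

Rectangle counts in Example 1 are cuts of a bipartite graph. Private synthetic graphs that preserve cuts were constructed by Gupta, Roth and Ullman [18], and for sparse graphs by Eliáš et al. [16]. In those works the cuts are the requested queries. Here they are forced by a workload of only $4q$ cells.

We borrow several techniques. The duality in Theorem 3 follows the pattern of Blackwell's comparison of experiments [11]. Chaining was used for private query release by Błasiok et al. [12]. Our random-sign argument is a tensor form of a classical lower bound on the cut norm; see [5]. Worst-case join sizes were determined by Atserias, Grohe and Marx [6], and $\beta$-cycles come from Fagin's study of acyclic schemas [17]. We know of no earlier work that relates join sizes or $\beta$-cycles to the error of schema extension.

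## 4. HARDNESS RESULTS

Our lower bound is information-theoretic and applies to bias alone.

**THEOREM 1.** *Let $1/n\le\epsilon\le1$ and $0\le\delta\le1/(6n)$. Consider any two-stage mechanism whose first stage is $(\epsilon,\delta)$-DP. There are a table $H$, an index $i$ and a cell $z\in\Omega_{S_i}$ such that*
$$H_{S_i}[z]-\mathbb E\,\widetilde H_{S_i}[z]\ \ge\ \frac{1}{576\,k\,9^d}\cdot\frac{\sqrt{B(\epsilon n)}}{\epsilon}.$$

The proof is in Appendix A.

The theorem places no privacy requirement on the second stage. Hence no increase in the second budget can repair the loss. The hard input uses only two values of each late attribute.

## 5. THE TWO-STAGE ALGORITHM

The first stage fits its table to queries that anticipate every possible value of the late attributes. We define these queries here and justify them in Section 7.

We assume in this section that $S^0$ is itself a workload table. Adding it increases $k$ by one. It leaves $B$ unchanged, because $S^0$ is linked to no table.

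### 5.1 The First-Stage Queries

A *weighting* $\lambda$ assigns a real number $\lambda_i(z)$ to each cell $z$ of each workload table $i$, with $\sum_{i,z}|\lambda_i(z)|\le1$. For $A\subseteq[k]$ and $x\in\Omega_{S^0}$, define
$$F^\lambda_A(x)=\max_{y\in\Omega_{S\setminus S^0}}\ \sum_{i\in A}\lambda_i\big((x,y)_{S_i}\big).$$
Thus $F^\lambda=F^\lambda_{[k]}$ is the largest weight that a record with early part $x$ can collect. We split this function by inclusion–exclusion:
$$g^\lambda_K=\sum_{A\subseteq K}(-1)^{|K\setminus A|}F^\lambda_A,\qquad F^\lambda=\sum_{K\subseteq[k]}g^\lambda_K.\tag{1}$$

Let $\lambda^{(j)}$ be $\lambda$ with every entry rounded toward zero to a multiple of $2^{-j}$. In particular, $\lambda^{(-1)}=0$. Put $\ell=\lceil\log_2D\rceil$. For connected $K$ and $0\le j\le\ell$, define the finite query family
$$\mathcal Q_{K,j}=\big\{\,g_K^{\lambda^{(j)}}-g_K^{\lambda^{(j-1)}}:\ \lambda\text{ is a weighting}\,\big\}.$$

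### 5.2 Construction of $\widetilde H^0$ and $\widetilde H$

**Algorithm 1.**

*First stage, with input $H^0$:*

1. For each family $\mathcal Q_{K,j}$ and each $f$ in it, obtain a private estimate $a_f$ of $\langle H^0,f\rangle$.
2. Publish a table $\widetilde H^0$ that minimizes $\sum_{K,j}\max_{f\in\mathcal Q_{K,j}}|\langle\widetilde H^0,f\rangle-a_f|$.

*Second stage, with input $H$ and budget $\epsilon'$:*

3. Add Laplace noise of scale $2k/\epsilon'$ to every cell of every $H_{S_i}$.
4. Publish a table extending $\widetilde H^0$ that minimizes the largest deviation from these measurements.

Each query in $\mathcal Q_{K,j}$ depends only on the attributes in $V_K$ (Lemma 6). Under pure DP, Line 1 evaluates it on a noisy copy of $H_{V_K}$. Under approximate DP, Line 1 does this when $J_K(2^j)\le\epsilon n$, and uses private multiplicative weights otherwise.

**THEOREM 2.** *Let $1/n\le\epsilon\le1$ and $0<\epsilon'\le1$. The second stage of Algorithm 1 is $\epsilon'$-DP. The first stage can be made*

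*(a) $\epsilon$-DP, with overall error at most*
$$2^{O(k)}\left(\frac{\sqrt{B(\infty)}\,\log^2D}{\epsilon}+\frac{\log D}{\epsilon'}\right);$$

*(b) $(\epsilon,\delta)$-DP, for any $0<\delta<1$, with overall error at most*
$$2^{O(k)}\left(\frac{\sqrt{B(\epsilon n)}\,\log^{5/2}(Dn/\delta)}{\epsilon}+\frac{\log D}{\epsilon'}\right).$$

The proof is in Appendix B. The query families are exponentially large, and we do not claim a polynomial running time. Theorems 1 and 2 together answer Problem 1.

**COROLLARY 1.** *Fix $k$ and $d$. Give each stage the budget $(\epsilon,\delta)$, where $1/n\le\epsilon\le1$. The optimal error is $\sqrt{B(\epsilon n)}/\epsilon$*

- *within a factor $O(\log^{5/2}(Dn/\delta))$, if $0<\delta\le1/(6n)$;*
- *within a factor $O(\log^2D)$, if $\delta=0$ and $\epsilon n\ge|\Omega_{S^0}|$.*

## 6. MATHEMATICAL TOOLS

The results in this section are known or standard. Lemmas 1–3 are proved in Appendix C in the forms we need. Lemmas 4 and 5 are cited.

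### 6.1 Joins and Boxes

A *box* is a product $\Gamma=\prod_{a\in V_K}\Gamma_a$ with $\Gamma_a\subseteq\Omega_a$. Its projection on $U$ is $\Gamma_U$. Boxes are nearly extremal for join size [4, 6].

**LEMMA 1.** *For every connected $K$, every integer $m\ge1$ and every $N\ge1$, there is a box with $|\Gamma_{U_i}|\le m$ for all $i\in K$ and*
$$2^{-d}\min\{J_K(m),N\}\le|\Gamma|\le N.$$

### 6.2 Rounding

The next lemma uses the method of Beck and Fiala [10]. It does not need total unimodularity.

**LEMMA 2.** *Let $X$ be a nonnegative real histogram whose marginal $X_U$ is integral, and fix $k$ further marginals. Some nonnegative integer histogram has the same marginal on $U$ and differs from $X$ by at most $2k$ in each cell of those $k$ marginals.*

### 6.3 Query Release

**LEMMA 3.** *Let $Z$ have independent Laplace entries of scale $\sigma$. Consider $M$ vectors $f$, each with at most $J$ nonzero entries and with $\|f\|_\infty\le w$. If $h\ge\ln(2M)$, then*
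$$\mathbb E\max_f|\langle Z,f\rangle|\le\sigma w\big(2h+3\sqrt{Jh}\big).$$

**LEMMA 4** (Private multiplicative weights [19]; [15, Section 4.2]). *Let $0<\epsilon_0\le1$, $0<\delta_0<1$ and $\Lambda_0=\ln(2Dn/\delta_0)$. Consider $M$ linear queries with coefficients in $[-1,1]$ on a domain of at most $D$ cells. They can be answered under $(\epsilon_0,\delta_0)$-DP with expected maximum error*
$$O\Big(\sqrt{n\Lambda_0(\ln M+\Lambda_0)/\epsilon_0}\Big).$$

The published guarantee holds with high probability. The form above follows by taking failure probability $1/n$ and clipping the answers to $[-n,n]$.

### 6.4 Random Signs

**LEMMA 5** (Bonami's lemma [20, Chapter 9]). *If $Y$ is a multilinear polynomial of degree at most $r$ in independent uniform signs, then $\mathbb EY^4\le9^r(\mathbb EY^2)^2$.*

Hölder's inequality gives $\mathbb EY^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$. Therefore
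$$\mathbb E|Y|\ge3^{-r}(\mathbb EY^2)^{1/2}.\tag{2}$$

## 7. IMPLIED CONSTRAINTS

### 7.1 A Complete Set of Constraints

In [1], implied constraints are called complete if they are necessary and sufficient for a feasible extension to exist. The next theorem is the counterpart for accuracy. For tables $H^0$ and $G$ on $\Omega_{S^0}$, define
$$\Delta(H^0,G)=\max_\lambda\ \langle H^0-G,F^\lambda\rangle .$$

**THEOREM 3.** *The following are equivalent.*

1. *$\Delta(H^0,G)\le\alpha$.*
2. *For every nonnegative real extension $X$ of $H^0$, some nonnegative real extension of $G$ is within $\alpha$ of $X$ in every workload cell.*

The proof is in Appendix D.

### 7.2 From Constraints to Joins

There are infinitely many constraints in Theorem 3, but the families of Section 5.1 control all of them. Define the seminorm
$$\|v\|_{\mathcal Q}=\sum_{K,j}\ \max_{f\in\mathcal Q_{K,j}}|\langle v,f\rangle|.$$

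**LEMMA 6.** *Suppose $S^0$ is a workload table. Let $K$ be connected, let $0\le j\le\ell$, and put $m=2^j$.*

1. *The family $\mathcal Q_{K,j}$ has at most $(2kD+1)^m$ members.*
2. *Each member depends only on $x_{V_K}$. As a function on $\Omega_{V_K}$, it has at most $J_K(m)$ nonzero values, each of magnitude at most $k2^k/m$.*
3. *For all tables $H^0$ and $G$, we have $\Delta(H^0,G)\le(k+1)\|H^0-G\|_{\mathcal Q}$.*

The proof is in Appendix E.

This lemma explains the form of the answer. Ignoring logarithms and factors depending on $k$, a query at scale $m$ has noise $\sqrt{J_K(m)}/(m\epsilon)$. Taking the maximum over the family costs a further factor $\sqrt m$. The product is $\sqrt{J_K(m)/m}/\epsilon$.

### 7.3 When Extension Adds No Error

A *$\beta$-cycle* [17] is a cyclic sequence of at least three sets in which each two consecutive sets share an attribute that lies in no other set of the sequence.

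**THEOREM 4.** *The following are equivalent.*

1. *$B(\infty)=1$.*
2. *Every connected $K$ has a member $i$ with $U_i=V_K$.*
3. *No $\beta$-cycle of $\{S^0,S_1,\dots,S_k\}$ contains $S^0$.*

*Suppose these conditions hold. Then, for every table $H$, every table $G$ on $\Omega_{S^0}$ extends to a table $X$ with*
$$\|X_{S_i}-H_{S_i}\|_\infty\le\|G_{U_i}-H_{U_i}\|_\infty\quad\text{for all }i.\tag{3}$$
*Moreover, for $\epsilon,\epsilon'\le1$, there is a mechanism with $\epsilon$-DP and $\epsilon'$-DP stages whose error is $O\big(k\log(kD)(1/\epsilon+1/\epsilon')\big)$. It uses two linear programs and two applications of Lemma 2.*

The proof is in Appendix F. In this case it is enough to make the first table accurate on the traces, and the constant has no exponential dependence on $k$.

## 8. APPLICATIONS TO MARGINAL WORKLOADS

### 8.1 Closed Forms

For connected $K$, let $\rho_K$ be the maximum of $\sum_{a\in V_K}\theta_a$ subject to $\theta\ge0$ and $\sum_{a\in U_i}\theta_a\le1$ for all $i\in K$. By linear programming duality, this is the fractional edge cover number of $V_K$ by the traces in $K$. Let $\rho=\max_K\rho_K$. Since some trace is nonempty, $\rho\ge1$.

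**THEOREM 5.** *We have*
$$B(\infty)=\max_{K\text{ connected}}\ \frac{|\Omega_{V_K}|}{\max_{i\in K}|\Omega_{U_i}|}.$$
*If $N\ge1$ and every early attribute has at least $N$ values, then*
$$2^{-d}N^{1-1/\rho}\le B(N)\le N^{1-1/\rho}.$$

The proof is in Appendix G.

Suppose every early attribute has $q$ values. By Theorems 4 and 5, $B(\infty)$ is either 1 or at least $q$. For large $n$, the optimal error is therefore either logarithmic or $\Omega(\sqrt q/\epsilon)$.

The table below gives $\epsilon$ times the optimal error, up to the factors in Corollary 1. The $R_a$ are early, and $L,L'$ are late. The last column is for approximate DP.

| Workload | $\epsilon n\ge\lvert\Omega_{S^0}\rvert$ | $1\le\epsilon n\le q$ |
|---|---|---|
| $R_1L,\ R_1R_2L,\ R_1R_2R_3L$ | $1$ | $1$ |
| $R_1L,\ R_2L'$ | $1$ | $1$ |
| $R_1L,\ R_2L$ | $q^{1/2}$ | $(\epsilon n)^{1/4}$ |
| $R_1L,\ LL',\ R_2L'$ | $q^{1/2}$ | $(\epsilon n)^{1/4}$ |
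| $R_1R_2L,\ R_2R_3L,\ R_1R_3L$ | $q^{1/2}$ | $(\epsilon n)^{1/6}$ |
| All two-way tables, with $p$ early attributes | $q^{(p-1)/2}$ | $(\epsilon n)^{(p-1)/(2p)}$ |

### 8.2 Demographics and Geography

TopDown fixes national demographics first and adds location afterwards. With location as the only late attribute, all geographic tables are linked. The blow-up is then 1 exactly when their demographic parts are nested. For example, a table of race by location together with a table of age by location violates this condition.

In the opposite order, location is the only early attribute and all demographics are added in one step. Every trace is then empty or consists of location alone. The blow-up is 1 for every workload.

These are worst-case asymptotic statements. The deployed system also has invariants that give its first stage some geographic information. Our bounds are therefore not estimates of the error in the 2020 Census.

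## 9. CONCLUSIONS AND FUTURE WORK

A table that will be extended must be accurate on joins of the workload's traces, even though no user asked for those counts. The sizes of these joins determine the price of one extension.

Several questions remain. Under pure DP, our bounds need not match when $\epsilon n<|\Omega_{S^0}|$. Lemma 4 is used as a black box, so any pure-DP mechanism with the same rate would close this gap. Our general constants are exponential in $k$ and $d$, and we do not know whether the optimal error is always attainable in polynomial time. Finally, Theorem 1 applies to every split of a longer sequence of extensions into two parts, but we have not proved a matching upper bound for such sequences.

## APPENDIX

## A. PROOF OF THEOREM 1

PROOF. Let $\alpha$ be the largest expected undercount, over all inputs and all workload cells. Since the input and output both have total $n$, we have $\alpha\ge0$. Put $t=\lfloor1/\epsilon\rfloor$, so that $1/(2\epsilon)\le t\le1/\epsilon$.

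**Choosing a box.** Apply Lemma 1, with $N=\epsilon n$, to a set $K$ and a relation size that attain $B(\epsilon n)$. Write $V=V_K$, $Q=|\Gamma|$ and $m=\max_{i\in K}|\Gamma_{U_i}|$. Then
$$Q/m\ge2^{-d}B(\epsilon n),\qquad t(Q-1)\le n.\tag{4}$$

If $Q=1$, then $B(\epsilon n)\le2^d$. In that case, replace $K$ by a single table with a nonempty trace, and replace $\Gamma$ by a box with two cells. Both inequalities in (4) still hold. We may therefore assume $Q\ge2$. Renumber the tables so that $1\in K$ and $|\Gamma_{U_1}|=m$.

**Privacy forces bias.** Give every early attribute outside $V$ a constant value. Fix $x_0\in\Gamma$. Independently for each other $x\in\Gamma$, place either $0$ or $t$ records at $x$, with equal probability. Place the remaining records at $x_0$, which is possible by (4).

For each resulting $H^0$, define the bias
$$\varphi(x)=\mathbb E\,\widetilde H_V[x]-H_V[x],\qquad x\in\Gamma,$$
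where the expectation is over the mechanism. Since $V\subseteq S^0$, this function depends only on $H^0$.

Fix $x\ne x_0$ and the choices at all other cells. Let $\varphi_0$ and $\varphi_1$ be the biases at $x$ when it holds $0$ and $t$ records. The two inputs differ in $t$ records. By group privacy, the probability of any event under the second is at most $e$ times its probability under the first, plus $et\delta$. The output count lies in $[0,n]$, so integrating its tail gives
$$t+\varphi_1\le e\varphi_0+et\delta n\le e\varphi_0+t/2 .$$
Hence $|\varphi_0|+|\varphi_1|\ge t/6$. The average of $|\varphi(x)|$ over the random input is thus at least $t/12$. We can therefore fix one $H^0$ with
$$\sum_{x\in\Gamma}|\varphi(x)|\ge\frac{(Q-1)t}{12}\ge\frac{Qt}{24}.\tag{5}$$

**Accuracy limits the bias on every join.** Let $P\subseteq\Gamma$ be the join of any relations $I_i\subseteq\Gamma_{U_i}$, $i\in K$. Write $\varphi(P)=\sum_{x\in P}\varphi(x)$. We claim that
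$$\varphi(P)\ge-3km\alpha.\tag{6}$$

Call two values of each late attribute 0 and 1. Extend $H^0$ by setting all late attributes of a record to 1 if its $V$-part lies in $P$, and to 0 otherwise. Let $h$ be the number of records of the first kind. For each $i\in K$, define two sets of cells of table $i$:

- $E_i^1$ consists of the cells with early part in $I_i$ and all late attributes equal to 1.
- $E_i^0$ consists of the cells with early part in $\Gamma_{U_i}$ and all late attributes equal to 0.

Each set has at most $m$ cells, and all $n$ true records project into $E_i^0\cup E_i^1$. The output also has $n$ records. Hence, in expectation, at most $2m\alpha$ output records project outside this union. Also, in expectation, at least $h-m\alpha$ output records project into $E_1^1$.

Consider an output record that projects into $E_1^1$, and into $E_i^0\cup E_i^1$ for every $i\in K$. Linked tables share a late attribute, and $K$ is connected. The record therefore projects into $E_i^1$ for every $i\in K$, so its $V$-part lies in $P$. The expected number of such records is at least $h-m\alpha-2km\alpha$. This proves (6).

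**Some join has large bias.** Let $r=|V\setminus U_1|$. For each $a\in V\setminus U_1$, independently choose a uniformly random function $s_a:\Gamma_a\to\{\pm1\}$. For $u\in\Gamma_{U_1}$, put
$$Y_u=\sum_{x\in\Gamma:\ x_{U_1}=u}\varphi(x)\prod_{a\in V\setminus U_1}s_a(x_a).$$
This sum has $Q/m$ distinct monomials. By (2), the Cauchy–Schwarz inequality and (5),
$$\mathbb E\sum_u|Y_u|\ \ge\ 3^{-r}\sqrt{m/Q}\,\sum_{x\in\Gamma}|\varphi(x)|\ \ge\ \frac{3^{-r}\,t\sqrt{mQ}}{24}.\tag{7}$$
Fix signs for which $\sum_u|Y_u|$ is at least this large. Let $s_0(u)\in\{\pm1\}$ be the sign of $Y_u$.

Partition $\Gamma$ according to the values of $s_0(x_{U_1})$ and of all the $s_a(x_a)$. There are at most $2^{r+1}$ parts. Each part is a join of the kind covered by (6), because every $a\in V$ belongs to a trace in $K$.

The sum of $\varphi(P)$ over the parts is $\varphi(\Gamma)$. This is at most 0, since all true records lie in $\Gamma$. The positive terms therefore sum to at most the magnitude of the negative terms. The product of all the signs is constant on each part, so (6) gives
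$$\sum_u|Y_u|\le\sum_P|\varphi(P)|\le2\cdot2^{r+1}\cdot3km\alpha .$$

Comparing this with (7) gives $\alpha\ge t\sqrt{Q/m}/(288\,k\,6^r)$. The theorem follows from (4), $t\ge1/(2\epsilon)$, $r\le d$ and $6\sqrt2<9$. □

## B. PROOF OF THEOREM 2

PROOF. Line 3 is the Laplace mechanism. Lines 2 and 4 are post-processing.

**Reduction to Line 1.** Let $\eta_{K,j}$ be the largest error among the estimates for $\mathcal Q_{K,j}$, and let $\eta=\sum_{K,j}\eta_{K,j}$. The table $H^0$ has objective value $\eta$ in Line 2. The triangle inequality therefore gives $\|H^0-\widetilde H^0\|_{\mathcal Q}\le2\eta$.

By Lemma 6, Theorem 3 and Lemma 2, some table extending $\widetilde H^0$ has workload error at most $2(k+1)\eta+2k$. Let $\zeta$ be the largest magnitude of the noise in Line 3. The output of Line 4 then has error at most
$$2(k+1)\eta+2k+2\zeta .$$
We have $\mathbb E\zeta=O(k\log(kD)/\epsilon')$. It remains to bound $\mathbb E\eta$. The number $\nu$ of families is at most $2^k(\ell+1)$.

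**Part (a).** For each connected $K$, add Laplace noise of scale $\sigma=2^{k+2}/\epsilon$ to $H_{V_K}$. Together these measurements are $\epsilon/2$-DP. Evaluate each $f\in\mathcal Q_{K,j}$ on the noisy marginal.

Put $m=2^j$ and $\Lambda=\ln(4kD+2)$. By Lemma 6, we may apply Lemma 3 with $w=k2^k/m$, $J=J_K(m)$ and $h=m\Lambda$. This gives
$$\mathbb E\,\eta_{K,j}\le\sigma k2^k\Big(2\Lambda+3\sqrt{\Lambda\,J_K(m)/m}\Big).\tag{8}$$
Now use $J_K(m)/m\le B(\infty)$ and sum over the $\nu$ families.

**Part (b).** If $J_K(m)\le\epsilon n$, use the same estimates. In this case (8) holds with $J_K(m)/m\le B(\epsilon n)$.

For each remaining family, divide its queries by $w$ and apply Lemma 4 with $\epsilon_0=\epsilon/(2\nu)$ and $\delta_0=\delta/\nu$. The choice of method depends only on public parameters, so composition gives $(\epsilon,\delta)$-DP. Since $\ln|\mathcal Q_{K,j}|\le m\Lambda$,
$$\mathbb E\,\eta_{K,j}\le\frac{k2^k}{m}\cdot O\!\left(\sqrt{\frac{n\nu\Lambda_0(m\Lambda+\Lambda_0)}{\epsilon}}\right)\le\frac{2^{O(k)}}{\epsilon}\sqrt{\frac{\epsilon n}{m}}\ \log^{3/2}\frac{Dn}{\delta}.$$
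For these families $J_K(m)>\epsilon n$, so $\epsilon n/m\le B(\epsilon n)$. Summing over all families proves (b). □

## C. PROOFS OF LEMMAS 1–3

PROOF OF LEMMA 1. Let $X$ be uniform on a join of size $J_K(m)$, and order the attributes of $V_K$. Let $\theta_a$ be the entropy of $X_a$ given the preceding coordinates, in bits. Then $\theta_a\le\log_2|\Omega_a|$ and $\sum_a\theta_a=\log_2J_K(m)$.

Conditioning cannot increase entropy. Hence $\sum_{a\in U_i}\theta_a$ is at most the entropy of $X_{U_i}$, which is at most $\log_2m$.

Scale $\theta$ down, if necessary, so that its sum is $\log_2\min\{J_K(m),N\}$. Take $|\Gamma_a|=\lfloor2^{\theta_a}\rfloor$. Each floor loses at most a factor of 2. □

PROOF OF LEMMA 2. Suppose $p>0$ entries are currently fractional. Each cell of $X_U$ contains either none of them or at least two. So at most $p/2$ cells of $X_U$ contain any.

Call a cell of the other marginals *crowded* if it contains more than $2k$ fractional entries. Each entry lies in $k$ cells of these marginals, so fewer than $p/2$ cells are crowded.

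There is therefore a nonzero direction, supported on the fractional entries, that preserves $X_U$ and all crowded cells. Move along it until a fractional entry first becomes an integer, and repeat. No entry leaves its original unit interval, so nonnegativity is preserved. A cell does not change while it is crowded, and it changes by at most $2k$ afterwards. □

PROOF OF LEMMA 3. For $|s|\sigma\le1/2$, a Laplace variable of scale $\sigma$ has moment generating function $(1-s^2\sigma^2)^{-1}\le e^{2s^2\sigma^2}$. For $0<s\le1/(2\sigma w)$, Jensen's inequality therefore gives
$$\mathbb E\max_f|\langle Z,f\rangle|\le\frac1s\ln\sum_{f,\pm}\mathbb E\,e^{\pm s\langle Z,f\rangle}\le\frac hs+2s\sigma^2w^2J .$$
Take $1/s=\sigma w(2+\sqrt{J/h})$. □

## D. PROOF OF THEOREM 3

PROOF. Let $WX$ denote the vector of all workload cells of a histogram $X$. Among the nonnegative real extensions $X'$ of $G$, the maximum of $\langle\lambda,WX'\rangle$ is $\langle G,F^\lambda\rangle$. It is attained by placing the mass at each $x$ on a best completion of $x$.

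These extensions form a compact convex set, as do the weightings. The minimax theorem gives
$$\min_{X'}\|WX-WX'\|_\infty=\min_{X'}\max_\lambda\langle\lambda,WX-WX'\rangle=\max_\lambda\big(\langle\lambda,WX\rangle-\langle G,F^\lambda\rangle\big).$$
Now maximize over the nonnegative real extensions $X$ of $H^0$, and exchange the two maxima. The right side becomes $\Delta(H^0,G)$. □

## E. PROOF OF LEMMA 6

PROOF. We first record three properties of the functions in (1).

(i) *The function $g_K^\lambda$ depends only on $x_{V_K}$, and it vanishes unless $K$ is connected.* The first statement is immediate, and $g_\emptyset^\lambda=0$. Suppose $K$ splits into nonempty parts $K',K''$ with no link between them. The two parts use disjoint late attributes, so $F_A^\lambda=F_{A\cap K'}^\lambda+F_{A\cap K''}^\lambda$ for all $A\subseteq K$. The alternating sum of the first term vanishes when we sum over $A\cap K''$. The second term vanishes in the same way.

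(ii) *If, for some $i\in K$, the function $\lambda_i$ vanishes on all cells with early part $x_{U_i}$, then $g_K^\lambda(x)=0$.* Indeed, $F_A^\lambda(x)=F_{A\cup\{i\}}^\lambda(x)$ for every $A$, so the terms cancel in pairs.

(iii) *For weightings $\lambda$ and $\mu$, we have $\|g_K^\lambda-g_K^\mu\|_\infty\le k2^k\|\lambda-\mu\|_\infty$.* This follows from $\|F_A^\lambda-F_A^\mu\|_\infty\le k\|\lambda-\mu\|_\infty$.

**Part 1.** There are at most $kD$ workload cells. The vector $m\lambda^{(j)}$ is a sum of $m$ vectors, each of which is zero or a signed unit vector. It therefore has at most $(2kD+1)^m$ possible values. It also determines $\lambda^{(j-1)}$.

**Part 2.** The vector $\lambda^{(j)}$ has at most $m$ nonzero entries, and its support contains that of $\lambda^{(j-1)}$. Let $I_i$ be the projection of the support of $\lambda_i^{(j)}$ on $U_i$. By (ii), both functions that define the query vanish outside the join of the $I_i$. This join has at most $J_K(m)$ points. The bound on the values follows from (iii), since $\|\lambda^{(j)}-\lambda^{(j-1)}\|_\infty\le1/m$.

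**Part 3.** Put $v=H^0-G$. By (1), (i) and telescoping over $j$, the function $F^{\lambda^{(\ell)}}$ is a sum of one member from each family. Hence $\langle v,F^{\lambda^{(\ell)}}\rangle\le\|v\|_{\mathcal Q}$. For the remainder,
$$|\langle v,F^\lambda-F^{\lambda^{(\ell)}}\rangle|\le D\|v\|_\infty\cdot k2^{-\ell}\le k\|v\|_\infty .$$
If $S_i=S^0$, then $\mathcal Q_{\{i\},0}$ contains the indicator of every cell of $\Omega_{S^0}$. Thus $\|v\|_\infty\le\|v\|_{\mathcal Q}$, which completes the proof. □

## F. PROOF OF THEOREM 4

PROOF. Conditions 1 and 2 are equivalent by the first formula of Theorem 5, since every domain has at least two values.

**Condition 2 implies Condition 3.** Suppose a $\beta$-cycle contains $S^0$, and let $K$ index its other sets. The attributes that join consecutive members of $K$ lie outside $S^0$, so $K$ is connected. The two attributes that join $S^0$ to its neighbors both lie in $V_K$. No member of $K$ contains both, so Condition 2 fails.

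**Condition 3 implies Condition 2.** Suppose $K$ is connected and none of its traces equals $V_K$. Choose $i_1\in K$ whose trace is maximal under inclusion. Some member of $K$ has a trace not contained in $U_{i_1}$. Take a shortest path of links $i_1,\dots,i_r$ within $K$ to such a member.

Choose $b\in U_{i_r}\setminus U_{i_1}$. The earlier traces on the path are contained in $U_{i_1}$, so none of them contains $b$. By maximality, there is also an attribute $a\in U_{i_1}\setminus U_{i_r}$. Let $s<r$ be the last index with $a\in U_{i_s}$.

A late attribute shared by two consecutive tables of the path lies in no other table of the path, since otherwise the path could be shortened. These attributes, together with $a$ and $b$, make $S^0,S_{i_s},\dots,S_{i_r}$ a $\beta$-cycle.

**The extension (3).** We prove the following by induction on $|K|$. Given any two tables $H$ and $G$ with the same total, we can assign the late attributes used by $K$ to the records of $G$ so that (3) holds for all $i\in K$.

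The empty case is trivial. If $K$ is disconnected, its components use disjoint late attributes, and we treat them separately.

If $K$ is connected, choose $i\in K$ with $U_i=V_K$. Match as many records of $G$ as possible to distinct records of $H$ with the same $V_K$-part. Each matched record copies the late attributes of its partner. Matched pairs then contribute no error to any table in $K$.

The unmatched records form tables $G'$ and $H'$ with equal totals, and $G'_{U_j}-H'_{U_j}=G_{U_j}-H_{U_j}$ for all $j\in K$. Apply the induction hypothesis to them with $K\setminus\{i\}$, and fill any remaining late attributes arbitrarily. This proves (3) for $j\ne i$.

For each $u\in\Omega_{U_i}$, at most one of $G'$ and $H'$ has records with $U_i$-part $u$. The number of such records is $|G_{U_i}[u]-H_{U_i}[u]|$. This bounds the error of every cell of table $i$ with early part $u$, whatever late values were assigned. The induction is complete.

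**The mechanism.** In the first stage, measure the $k$ traces with Laplace noise of scale $2k/\epsilon$. Use a linear program to find a nonnegative histogram of total $n$ that minimizes the largest deviation. Round it by Lemma 2 with $U=\emptyset$. If $\zeta_0$ is the largest noise magnitude, every trace has error at most $2\zeta_0+2k$. By (3), some extension has workload error at most $2\zeta_0+2k$.

In the second stage, perform Line 3 of Algorithm 1, with largest noise magnitude $\zeta$. Solve Line 4 over nonnegative real histograms, and round by Lemma 2 with $U=S^0$. The final error is at most $2\zeta_0+2\zeta+4k$, and its expectation has the stated order. □

## G. PROOF OF THEOREM 5

PROOF. For any $i\in K$, a point of a join is determined by its $U_i$-part and its remaining coordinates. Hence $J_K(m)\le m|\Omega_{V_K}|/|\Omega_{U_i}|$. For the converse, take $m=\max_{i\in K}|\Omega_{U_i}|$ and let every relation be full. The join is then $\Omega_{V_K}$. This proves the first formula.

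For the second statement, the unscaled vector $\theta$ in the proof of Lemma 1 shows that $J_K(m)\le m^{\rho_K}$, which is the bound of [6]. Since $\rho\ge1$,
$$\min\{J_K(m),N\}\le(m^\rho)^{1/\rho}N^{1-1/\rho}=mN^{1-1/\rho}.$$

For the lower bound, choose $K$ and $\theta$ that attain $\rho$. Take a box with sides $\lfloor N^{\theta_a/\rho}\rfloor$. Each side is at most $N$, so the box fits in the domain. It has between $2^{-d}N$ and $N$ points. It is the join of its projections on the traces in $K$, and each projection has at most $N^{1/\rho}$ points. Therefore $B(N)\ge2^{-d}N^{1-1/\rho}$. □
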